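\documentclass[preprint,amsmath,amssymb,aps,pre,floatfix]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Collective chaos at the onset of firing in leaky balanced networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fully connected excitatory/inhibitory network of Girardi-Schappo
\textit{et al.} joins critical avalanches and asynchronous firing in one phase
diagram. That diagram was computed for leakage parameter $\mu=0$, which was
taken to be representative. We ask how the network starts to fire when
$0<\mu<1$. We let the input exceed threshold by $h$, with
$1/N\ll h\ll1/\log N$ for $N$ neurons, and take any inhibition ratio $g$ above
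the critical one, outside a countable set. We prove that in every stationary
state the rescaled activity converges in law to the positive part of a
stationary orbit of a skew tent map, and we identify its distribution. There
are three phases with explicit boundaries: constant activity, periodic bursts,
and deterministic chaos with an absolutely continuous invariant measure.
Chaotic intervals of $g$ exist for every $0<\mu<1$, so a network without
disorder can pass directly from its absorbing state to collective chaos. In
that phase the entropy rate of the sequence of silent and active time steps
converges to the Lyapunov exponent. In all three phases, single spike trains
converge to independent Poisson processes. For the infinite network at a fixed
small $h$, we prove that the chaotic parameters give positive topological
entropy.
\end{abstract}

\maketitle

\section*{Introduction}

Irregular cortical activity has been attributed to avalanches near a phase
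transition~\cite{Beggs}, to asynchronous irregular (AI) firing under strong
inhibition~\cite{Brunel}, and to deterministic chaos~\cite{vVS}.
Girardi-Schappo \textit{et al.}~\cite{GS19,GS20} placed the first two pictures
in a single model, a complete graph of stochastic excitatory and inhibitory
(E/I) integrate-and-fire neurons. It has an absorbing silent state up to a
threshold input. At that input it has a critical point with power-law
avalanches, at a value $g_c$ of the ratio $g$ of inhibitory to excitatory
weights.

Those authors solved the mean-field dynamics for neurons that keep no memory of
their potential, $\mu=0$, and held that $\mu>0$ brings nothing essentially new.
They also simulated $\mu=0.9$ with an input barely above threshold, and found
sparse irregular bursts that they called slow oscillations. This suggests a
question: what does the leaky network do when it first starts to fire? A
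linearization about the silent state cannot tell, because at threshold every
rested neuron sits on the corner of its firing function.

Here we answer the question for all $g>g_c$ outside a countable set, when the
excess input $h$ satisfies $1/N\ll h\ll1/\log N$. The first activity is
constant, periodic or chaotic, according to explicit inequalities. For
$\mu\geq(\sqrt5-1)/2$, chaos fills a whole half-line of $g$, up to the countable
set. The end of this half-line approaches the balanced point as synapses get
stronger. None of this chaos is present at $\mu=0$.

Collective chaos has been seen in other spiking networks, by simulation or by
numerical integration of exact rate equations~\cite{Olmi,Pazo,Contreras}. The
rigorous theory of noisy spiking populations has dealt mainly with equilibria
and periodic orbits~\cite{CTV,FV}. Our main theorem concerns the stationary
states of the finite stochastic network, so that time goes to infinity before
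$N$ does. We first describe the model and the results, then compare them with
earlier work. The proofs are in the Methods.

\section*{The model}

We use the static network of Ref.~\cite{GS19} with uniform weights, whose
neurons are of the type studied in Refs.~\cite{GL,Brochini}. There are $pN$
excitatory neurons, with outgoing weight $w_j=J>0$, and $qN$ inhibitory ones,
with $w_j=-gJ<0$. Here $0<p<1$ and $q=1-p$. Let $X_i[t]=1$ if neuron $i$ fires
at step $t$, and $X_i[t]=0$ otherwise. The potentials obey
\begin{equation}\label{model}
V_i[t+1]=\bigl(\mu V_i[t]+I+S[t]\bigr)\bigl(1-X_i[t]\bigr),\qquad
S[t]=\frac1N\sum_jw_jX_j[t].
\end{equation}
Given the past, the neurons fire independently with probabilities
$\Phi(V_i[t])$, where
\begin{equation}
\Phi(V)=\min\{1,\Gamma(V-\theta)^+\},\qquad \Gamma,\theta>0,
\end{equation}
and $x^\pm=\max(\pm x,0)$. Throughout, $0<\mu<1$. The activity is
$\rho[t]=N^{-1}\sum_iX_i[t]$. The net coupling, the excess input and the
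critical ratio of Ref.~\cite{GS19} are
\begin{equation}
W=(p-qg)J,\qquad h=I-(1-\mu)\theta,\qquad
g_c=\frac pq-\frac{1-\mu}{q\Gamma J}.
\end{equation}
For $h\leq0$, the configurations with all $V_i\leq\theta$ form an absorbing
silent set.

A \emph{stationary state} is an invariant law of the Markov
chain~\eqref{model}. The chain is Feller and has a compact attracting set.
Stationary states therefore exist, and from any initial condition the limit
points of long-time averages are almost surely stationary states. We do not
need them to be unique.

\section*{Results}

\subsection*{The onset limit}

We fix $\mu,\theta,\Gamma,J,p$ and $g>g_c$, and let $N\to\infty$ with
\begin{equation}\label{onset}
Nh\to\infty,\qquad h\log N\to0.
\end{equation}
We call this the \emph{onset limit}. It includes $h=N^{-a}$ for every $0<a<1$.

The outcome can be guessed as follows. Spikes are rare, so most neurons have
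forgotten their last reset and share a potential $\theta+hz$. They produce an
activity close to $\Gamma hz^+$. Inserting this in equation~\eqref{model} gives
the map
\begin{equation}\label{map}
f(z)=1+\mu z+\Gamma Wz^+=
\begin{cases}1+\mu z,&z\leq0,\\ 1-bz,&z\geq0,\end{cases}
\qquad b=q\Gamma J(g-g_c)-1.
\end{equation}
The condition $g>g_c$ is $b>-1$. This is a skew tent map, and its bifurcations
are classical~\cite{Ito,Maistrenko,Nusse}.

The guess leaves three things open. The network might have other attractors at
high activity. The effect of the resets can be far larger than the finite-size
noise. Finally, $f$ can have uncountably many ergodic invariant measures, and
convergence over finite times does not say which one the network selects.

\subsection*{The phase diagram at the onset of firing}

Put $b_0=0$ and $b_m=1+\mu^{-1}+\dots+\mu^{-(m-1)}$ for $m\geq1$. We distinguish
three phases, each with an $f$-invariant probability $\nu$. In (b) and (c), $m$
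is any positive integer.
\begin{enumerate}
\item[(a)] \emph{Constant}: $-1<b<1$. Here $\nu$ is the point mass at
$1/(1+b)$.
\item[(b)] \emph{Periodic}: $b_m<b<\mu^{-m}$. Here $\nu$ is uniform on a cycle
of period $m+1$, whose only positive point is
$(1+\mu+\dots+\mu^m)/(1+b\mu^m)$.
\item[(c)] \emph{Chaotic}: $\max(b_m,\mu^{-m})<b<b_{m+1}$, and $0$ is not a
periodic point of $f$. Here $\nu$ is the unique absolutely continuous invariant
probability of $f$ on $[1-b,1]$.
\end{enumerate}
These cases omit only countably many $b>-1$. An omitted value either equals
some $\mu^{-m}$ or makes $0$ periodic, as $b=b_m$ does. For a given sequence of
branches, $f^k(0)$ is a polynomial in $b$ that is positive at $b=0$, so it has
finitely many roots.

\begin{theorem}\label{main}
Let $0<\mu<1$ and let $b$ be in one of the cases (a), (b), (c). In the onset
limit~\eqref{onset}, the following hold for every choice of stationary states.
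\begin{enumerate}
\item The finite-dimensional distributions of $(\rho[t]/h)_{t\geq0}$ converge
to those of $(\Gamma f^t(z)^+)_{t\geq0}$, where $z$ has law $\nu$. Also
$\E\rho[t]/h\to\chi=\Gamma\int z^+d\nu$.
\item The Shannon entropy rate of the binary sequence $\one\{\rho[t]>0\}$ tends
to zero in cases (a) and (b). In case (c) it tends to the Lyapunov exponent
\begin{equation}\label{lyap}
\lambda=\alpha\log b+(1-\alpha)\log\mu\geq\frac{\log(b\mu^m)}{m+1}>0,
\end{equation}
where $\alpha=\nu(z>0)$ is the limiting fraction of steps that contain a spike.
\item Choose a fixed number of distinct neurons uniformly at random. On the
time scale $s=ht$, their spike trains converge to independent Poisson processes
of rate $\chi$.
\end{enumerate}
\end{theorem}

In phase (c), the firing noise vanishes relative to the signal, yet the
population keeps producing information at a positive rate.
Equation~\eqref{lyap} ties that rate to the fraction of silent time bins, with
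no fitted parameter. Part 3 shows that spike trains observed on the scale of
their interspike intervals look the same in all three phases, apart from their
rate. By that test the chaotic state would be classified as AI.

\subsection*{The balanced point and the edge of chaos}

Constant activity gives way to period two at $g=g_c+2/(q\Gamma J)$. This extends
the formula found for $\mu=0$ in Ref.~\cite{GS19}. Period two then gives way to
chaos, with no intervening cascade, at
\begin{equation}\label{gch}
g_{\rm ch}=\frac pq+\frac{\mu+1/\mu}{q\Gamma J}.
\end{equation}
This value diverges as $\mu\to0$, which explains its absence from the memoryless
phase diagram.

Since $b_{m+1}=b_m+\mu^{-m}$, the interval in (c) is never empty. The window of
period $m+1$ exists exactly when $\mu+\dots+\mu^m<1$. For $\mu\leq1/2$, all
periods therefore occur, separated by chaotic intervals. For
$\mu\geq(\sqrt5-1)/2$, only period two occurs, and all but countably many
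$g>g_{\rm ch}$ are chaotic. Table~\ref{tab} gives two examples. If we let
$\Gamma J\to\infty$ after the onset limit, both $g_c$ and $g_{\rm ch}$ tend to
the balanced value $p/q$. The avalanche critical point and the edge of chaos are
distinct at finite coupling and merge in that limit.

\begin{table}[t]
\caption{\label{tab}\textbf{Phases at the onset of firing.} Ranges of $g$ for
$p=0.8$ and $\Gamma J=10$. Chaotic ranges are understood up to a countable set.
For $\mu=0.5$ the alternation continues indefinitely.}
\begin{ruledtabular}
\begin{tabular}{cccccc}
$\mu$&constant&period 2&chaos&period 3&chaos\\ \hline
0.5&3.75--4.75&4.75--5.25&5.25--5.75&5.75--6.25&6.25--7.75\\
0.9&3.95--4.95&4.95--5.006&above 5.006&none&\\
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection*{Spiking patterns}

One chaotic point can be solved by hand. Take $\mu=2/3$ and $b=2$, which is
$g=16/3$ for $p=0.8$ and $\Gamma J=10$. The orbit of the corner is
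$0,1,-1,1/3,1/3,\dots$, and $\nu$ spreads mass $1/2$ uniformly on each of
$[-1,1/3]$ and $[1/3,1]$. On the first interval, $f^2$ has two full affine
branches, of relative lengths $3/4$ and $1/4$. In the limit, every second step is
active, and the steps in between are silent independently with probability
$3/4$. Here $\lambda=\log2-\frac38\log3$ and $\chi=17\Gamma/48$.

Chaotic bursts differ from critical avalanches. In phase (c), the set of points
that start a run of $T$ active steps has length at most $b^{1-T}$. The density of
$\nu$ is bounded, so the limiting burst durations have an exponentially bounded
tail. Silent gaps last at most $m$ steps.

The slow oscillations of Ref.~\cite{GS19} were obtained with $\mu=0.9$, $g=4.5$,
$\Gamma=1$ and $J=10$. This gives $b=0.1$, in phase (a), so they do not survive
the onset limit. The variance of the noise in one step of $z$ is asymptotically
$\kappa z^+/(Nh)$, where
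\begin{equation}\label{kappa}
\kappa=\Gamma J^2(p+qg^2).
\end{equation}
For the simulated values $N=10^6$ and $h=10^{-3}$, this formula gives a standard
deviation of $0.66$ at the fixed point $z=0.91$. This suggests that the reported
bursts were driven by finite-size noise. Slow rhythms that do survive are those
of phase (b) with large $m$.

\subsection*{The infinite network at fixed input}

For $N=\infty$, Ref.~\cite{GS19} describes the network by the fraction $\eta_k$
of neurons that last fired $k\geq1$ steps ago, and by their potential $U_k$.
When both populations have the same age distribution, the equations are
\begin{equation}\label{age}
\begin{aligned}
\eta_1[t+1]&=\rho[t]=\sum_k\Phi(U_k[t])\eta_k[t],&\qquad U_1[t]&=0,\\
\eta_{k+1}[t+1]&=\bigl(1-\Phi(U_k[t])\bigr)\eta_k[t],&
U_{k+1}[t+1]&=\mu U_k[t]+I+W\rho[t],
\end{aligned}
\end{equation}
with $\eta_k\geq0$ and $\sum_k\eta_k=1$.

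\begin{theorem}\label{infinite}
In case (c) there are $h_0,c_0>0$ with the following property. For every fixed
$0<h<h_0$ and every $T$, the solutions of equations~\eqref{age} defined for all
$t\in\mathbb Z$ realize at least $e^{c_0T}$ different patterns of silent and
active steps of length $T$.
\end{theorem}

Thus the firing patterns have positive topological entropy at fixed input.
Unlike Theorem~\ref{main}, this does not say which solutions are typical.

\section*{Discussion}

The leak changes the phase diagram of Refs.~\cite{GS19,GS20} qualitatively. A
burst dominated by inhibition pushes the network below threshold. For $\mu=0$,
the next silent step erases the size of that burst. For $\mu>0$, the size is
passed on to the next burst, and after $j$ silent steps a perturbation has been
multiplied by $-b\mu^j$. Chaos occurs when this factor exceeds one in modulus
even for the longest gap.

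Piecewise linear chaos is known in postulated maps for an E/I pair of rate
units~\cite{Sinha}. The classification of skew tent maps is also
known~\cite{Ito,Maistrenko}, as is their role in border-collision
bifurcations~\cite{Nusse}. Our contribution is to derive the map from spiking
neurons with reset, and to prove that it governs all their stationary states.
The studies of collective chaos in Refs.~\cite{Olmi,Pazo,Contreras} treat
continuous-time neurons and establish chaos numerically. We know of no earlier
proof that the stationary activity of a homogeneous stochastic spiking network
converges to a chaotic deterministic process.

The closest rigorous result that we know is due to Durrett and
Remenik~\cite{DR}. They proved that the density in an epidemic model converges
to the orbit of a chaotic interval map, which is a statement about finite time
windows. To reach stationary states, we use the principle that weak noise
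selects measures satisfying Pesin's entropy formula~\cite{Kifer,CY}, together
with Ledrappier's characterization of such measures~\cite{Ledrappier}. The usual
theorems on random perturbations do not cover our setting. The noise is
discrete and switches off during silence. The perturbation also has a memory of
order $\log N$ and a bias that can dominate the noise. We handle the bias by
comparing two copies of the network with the same sequence of signs of $z$. The
bias nearly cancels in their difference.

Our results have limits. We do not treat the countably many exceptional
parameters, and periodic corners are a known source of instability under
perturbation~\cite{Keller}. We also do not identify the typical behavior when
$N\to\infty$ at fixed $h$. Heuristically, resets round the corner of $f$ on a
scale exponentially small in $1/h$, and this might open narrow periodic windows.
The condition $h\log N\to0$ keeps the noise above that scale. Finally, the proofs
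use discrete time, identical thresholds and the piecewise linear firing
function of the model.

\section*{Methods}

We write time as a subscript for collective variables. The letter $C$ denotes
constants that do not depend on $N$ or $h$. Until the last subsection, all
estimates are for large $N$ along a sequence satisfying~\eqref{onset}.

\subsection{Firing ages and the free potential}

Let $w_*=\max(J,gJ)$. The potentials are attracted to, and never leave, the
interval $|V|\leq V_*=(\theta+1+w_*)/(1-\mu)$. We extend a stationary state to
all $t\in\mathbb Z$. Let $\F_t$ be generated by the potentials up to time $t$ and
the spikes before $t$. Define the bounded process
\begin{equation}
x_t=\sum_{k\geq1}\mu^{k-1}(h+S_{t-k}),\qquad x_{t+1}=\mu x_t+h+S_t.
\end{equation}
A neuron that never fired would have potential $\theta+x_t$. The difference
$\theta+x_t-V_i[t]$ is multiplied by $\mu$ at each step without a spike. So a
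neuron of age $k$, whose last spike was at $t-k$, fires with probability
\begin{equation}\label{phik}
\phi_{k,t}=\Phi(\theta+x_t-d_{k,t}),\qquad
d_{k,t}=\mu^{k-1}(\theta+x_{t-k+1}).
\end{equation}
We put $\phi_{\infty,t}=\Phi(\theta+x_t)$. The fraction of neurons of age $k$ is
at most $\rho_{t-k}$, and
\begin{equation}\label{old}
|\phi_{\infty,t}-\phi_{k,t}|\leq C\mu^k.
\end{equation}

\subsection{No self-sustained activity at threshold}

We first exclude all other active states, including those in which the two
populations fire out of phase.

\begin{lemma}\label{dies}
For every $\delta>0$ and every sufficiently large $T$, we have
$T^{-1}\sum_{t=0}^{T-1}\E\rho_t\leq\delta$ for all large $N$ and all initial
potentials in $[-V_*,V_*]^N$.
\end{lemma}

\begin{proof}
Consider the compact space of laws $P$ of a pair
$(w,V)\in\{J,-gJ\}\times[-V_*,V_*]$ with $P(w=J)=p$. Put
$\rho(P)=\int\Phi(V)dP$ and $S(P)=\int w\Phi(V)dP$. The mean-field map $\Psi$ at
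$h=0$ keeps $w$. It sends $V$ to $0$ with probability $\Phi(V)$, and otherwise to
$\theta+\mu(V-\theta)+S(P)$. This map is weakly continuous. We claim that
$\rho(P)=0$ almost surely under any $\Psi$-invariant distribution of $P$.

Draw $P_0$ from such a distribution and let $P_t=\Psi^tP_0$. Follow a tagged
neuron, with spikes $X_t$, such that $(w,V_t)$ has law $P_t$ given $P_0$. Put
$M_t=\E[w\mid P_0,V_t]$. The transition of $V_t$ does not depend on $w$, so
$M_{t+1}=\E[M_t\mid P_0,V_{t+1}]$. On the other hand, $\E M_t^2$ depends only on
the distribution of $P_t$, and so is constant. Hence $M_t=M$ almost surely does
not depend on $t$.

Now condition on a typical $P_0$. We have $S_t=\E[M\Phi(V_t)]$. The variable $M$
is constant on $\{X_t=1\}$, because $V_{t+1}=0$ there. The quantity
$\bar V_t=\operatorname{ess\,sup}(V_t-\theta)^+$ satisfies
$\bar V_{t+1}\leq\mu\bar V_t+S_t^+$. We show that $\bar V_t\to0$.

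Suppose that at some time $V_t\leq\theta$ almost surely on $\{M>0\}$. Then
$S_t\leq0$, and the same property holds at $t+1$. It thus holds forever, and
$\bar V_t\to0$.

Otherwise, neurons with $M>0$ fire with positive probability at every step. Then
neurons with $M\leq0$ never fire, and $S_t\geq0$ for all $t$. If $\{M\leq0\}$ has
positive probability, on that event $0\geq V_{t+1}-\theta\geq S_t-C\mu^t$. So
$S_t\to0$ and $\bar V_t\to0$. If it has probability zero, then
$S_t\leq\Gamma\bar V_t\E M=\Gamma W\bar V_t$. Since $\mu+\Gamma W=-b<1$, again
$\bar V_t\to0$.

Thus $\rho(P_t)\to0$, and invariance proves the claim. By the
Krylov--Bogolyubov argument, $T^{-1}\sum_{t<T}\rho(\Psi^tP)\to0$ uniformly in
$P$. In the finite network, the empirical mean of a bounded test function after
one step has conditional variance $O(1/N)$. As $N\to\infty$ and $h\to0$, the
empirical law therefore follows $\Psi$ for one step, in probability and
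uniformly in the initial state. Uniform continuity of $\Psi$ extends this to $T$
steps.
\end{proof}

\subsection{Confinement to low activity}

\begin{lemma}\label{low}
There is a constant $K$ such that every stationary state satisfies
\[
\E(|x_t|-Kh)^++\E(\rho_t-Kh)^+\leq C/N.
\]
\end{lemma}

\begin{proof}
Fix $\gamma$ with $\max(\mu,\frac12,-b)<\gamma<1$. The function
$\|x\|=x^++x^-/(2+2|b|)$ is subadditive and satisfies
$\|\mu x+\Gamma Wx^+\|\leq\gamma\|x\|$. Put
\[
R_t=\sum_{k\geq1}\gamma^{k-1}\rho_{t-k},\qquad
\LL_t=\|x_t\|+\beta R_t,\qquad\beta=\frac{1-\gamma}{4\Gamma}.
\]
Then $\LL_t$ is bounded, and $|x_t|+\LL_t\leq C(h+R_t)$.

Let $D_t=N^{-1}\sum_i|\Phi(V_i[t])-\Gamma x_t^+|$. Fix an integer $k_0$, and
suppose that $\LL_t\leq\epsilon$, with $\epsilon$ small depending on $k_0$. Since
$R_{t-j}\leq\gamma^{-j}R_t$, we have $|x_{t-j}|\leq\min(\theta,1/\Gamma)$ for
$0\leq j<k_0$. By~\eqref{phik}, $0\leq\phi_{k,t}\leq\Gamma x_t^+$ for
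$k\leq k_0$. Using~\eqref{old} for the older neurons,
\[
D_t\leq\Gamma x_t^+\gamma^{-k_0}R_t+C(\mu/\gamma)^{k_0}R_t
\leq C\bigl(\epsilon\gamma^{-k_0}+(\mu/\gamma)^{k_0}\bigr)\LL_t,
\]
with $C$ independent of $k_0$ and $\epsilon$. Choose $k_0$ and then $\epsilon$ so
that $(w_*+\beta)D_t\leq(1-\gamma)\LL_t/4$.

The conditional means of $S_t$ and $\rho_t$ differ from $\Gamma Wx_t^+$ and
$\Gamma x_t^+$ by at most $w_*D_t$ and $D_t$, respectively. With
$\gamma_1=(1+\gamma)/2$, it follows that on $\{\LL_t\leq\epsilon\}$
\begin{equation}\label{drift}
\LL_{t+1}\leq\gamma_1\LL_t+h+\zeta_t,\qquad
\E[\zeta_t^2\mid\F_t]\leq C\LL_t/N.
\end{equation}
Here $\zeta_t=|S_t-\E[S_t|\F_t]|+\beta|\rho_t-\E[\rho_t|\F_t]|$. By Chebyshev's
inequality, the probability of leaving $\{\LL\leq\epsilon\}$ is at most $C/N$ per
step.

Next, $T^{-1}\sum_{t=1}^T\LL_t\leq C(h+T^{-1}+T^{-1}\sum_{t=0}^{T-1}\rho_t)$. By
Lemma~\ref{dies}, we can fix $T$ so that its conditional mean given $\F_0$ is at
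most $\epsilon/4$. The set $\{\LL\leq\epsilon\}$ is then visited within $T$ steps
with conditional probability at least $3/4$. So
$\PP(\LL_T>\epsilon\mid\F_0)$ is always at most $1/2$, and it is at most $C/N$
when $\LL_0\leq\epsilon$. Stationarity gives $\PP(\LL_t>\epsilon)\leq C/N$.

Finally, take $\gamma_1<\gamma_2<1$ and $K_0=1/(1-\gamma_2)$. On
$\{\LL_t\leq\epsilon\}$, equation~\eqref{drift} gives
\[
(\LL_{t+1}-K_0h)^+\leq\gamma_2(\LL_t-K_0h)^+
+\bigl(\zeta_t-(\gamma_2-\gamma_1)\LL_t\bigr)^+.
\]
The last term has conditional mean at most $C/N$, because
$(\zeta-a)^+\leq\zeta^2/(4a)$ for $a>0$. By stationarity,
$\E(\LL_t-K_0h)^+\leq C/N$. The lemma follows from $|x_t|\leq C\LL_t$ and
$\rho_t\leq\LL_{t+1}/\beta$.
\end{proof}

\subsection{A closed equation for the free potential}

Set $\sigma=(Nh)^{-1/2}$, $z_t=x_t/h$, $r_t=\rho_t/h$ and
$s_t=S_t/h=z_{t+1}-\mu z_t-1$. Increase $K$ by at least one, so that also
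$K\geq|b|+2$. Let $y_t$ be $z_t$ clipped to $[-K,K]$. Lemma~\ref{low} gives
\begin{equation}\label{clip}
\PP(y_t\neq z_t)+\E|y_t-z_t|\leq C\sigma^2,\qquad
\E[r_t\one_A]\leq K\PP(A)+C\sigma^2
\end{equation}
for every event $A$. Let $\xi_t=s_t-\E[s_t\mid\F_t]$. Let $n$ be the least integer
with $\mu^n\leq N^{-2}$, so that $hn\to0$. For a function of several variables,
$\Lip$ denotes the \emph{sum} of its Lipschitz constants in the separate
variables.

\begin{lemma}\label{closed}
There are numbers $\ell\to0$ and deterministic functions $G$ on $[-K,K]^{n+1}$,
with $|G|\leq\ell$ and $\Lip G\leq\ell$, such that
\begin{equation}\label{reduced}
y_{t+1}=f(y_t)-G_t(y)+\xi_t+\varepsilon_t,\qquad
\E\xi_t^2\leq C\sigma^2,\qquad\E|\varepsilon_t|=o(\sigma),
\end{equation}
where $G_t(y)=G(y_{t-n},\dots,y_t)$. Moreover,
\begin{equation}\label{rates}
\frac1N\sum_i\E\bigl|h^{-1}\Phi(V_i[t])-\Gamma y_t^+\bigr|\to0.
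\end{equation}
\end{lemma}

\begin{proof}
Conditional independence gives $\E\xi_t^2\leq w_*^2\sigma^2\E r_t\leq C\sigma^2$.
Let $a_{k,t}$ be the sum of $w_i/(Nh)$ over the neurons of age $k$. Then
$|a_{k,t}|\leq w_*r_{t-k}$, and
\begin{equation}\label{exact}
\E[s_t\mid\F_t]=\frac Wh\phi_{\infty,t}
-\sum_{k\geq1}a_{k,t}(\phi_{\infty,t}-\phi_{k,t}).
\end{equation}
We have $a_{1,t}=s_{t-1}$. The difference
$a_{k+1,t+1}-(1-\phi_{k,t})a_{k,t}$ is a sum of at most $N\rho_{t-k}$
conditionally independent centered terms, each bounded by $w_*/(Nh)$. Its second
moment is at most $C\sigma^2$. By induction,
\begin{equation}\label{cohort}
\E|a_{k,t}-\hat a_{k,t}|\leq Ck\sigma,\qquad
\hat a_{k,t}=s_{t-k}\prod_{j=1}^{k-1}(1-\phi_{j,t-k+j}).
\end{equation}
The product $\hat a_{k,t}(\phi_{\infty,t}-\phi_{k,t})$ is a deterministic function
of $z_{t-k},\dots,z_t$. Call it $G_{k,t}(z)$, and put
$G_t=\sum_{k\leq n}G_{k,t}$.

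When all arguments lie in $[-K,K]$, we have $d_{k,t}\geq0$. Hence
\begin{equation}\label{ek}
0\leq\phi_{\infty,t}-\phi_{k,t}\leq e_k:=C\min(h,\mu^k),\qquad
\sum_kke_k\leq Ch\log^2(1/h)\to0.
\end{equation}
Each $\phi$ has $\Lip\phi\leq2\Gamma h$. So $|\hat a_{k,t}|\leq C$ and
$\Lip\hat a_{k,t}\leq C(1+kh)$, and therefore
\begin{equation}\label{lip}
|G_{k,t}|\leq Ce_k,\qquad
\Lip G_{k,t}\leq C\Lip(\phi_{\infty,t}-\phi_{k,t})+C(1+kh)e_k.
\end{equation}
Summing over $k\leq n$, we may take $\ell=Chn$.

Define $\varepsilon_t$ by~\eqref{reduced}. Let $B\in\F_t$ be the event that
$|z_t|>K$, or that $|x_{t-j}|>\theta$ for some $0\leq j\leq n$. By
Lemma~\ref{low}, $\PP(B)\leq C\sigma^2+Cn/N\leq C\sigma^2$. As
$|\varepsilon_t|\leq C+|\xi_t|$, we get
$\E[|\varepsilon_t|\one_B]\leq C\sigma^2$.

Outside $B$, we have $\phi_{\infty,t}=\Gamma hy_t^+$, and~\eqref{ek} holds for the
true firing probabilities with $k\leq n$. Compare the sum in~\eqref{exact} with
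$G_t(y)$ term by term. By~\eqref{old}, the terms with $k>n$ contribute at most
$C\mu^n$ in mean. For $k\leq n$, the event that none of $z_{t-k},\dots,z_t$ is
clipped contributes at most $Cke_k\sigma$, by~\eqref{cohort}. On the complement,
both terms are bounded by $Ce_k(1+r_{t-k})$. By~\eqref{clip}, this contributes at
most $Cke_k\sigma^2$. Including the clipping of $z_{t+1}$,
\[
\E|\varepsilon_t|\leq C\sigma^2+CN^{-2}+C\sigma\sum_kke_k=o(\sigma).
\]
In~\eqref{rates}, the event $B$ contributes at most
$\E[r_t\one_B]+C\PP(B)\to0$. Its complement contributes at most
$C\sum_ke_k+C\mu^n\to0$.
\end{proof}

The conditional variance of $\xi_t/\sigma$ is
$v_t=(Nh)^{-1}\sum_iw_i^2\Phi(V_i[t])(1-\Phi(V_i[t]))$. That of $r_t$ has mean
$O(\sigma^2)$. So equations~\eqref{rates} and~\eqref{kappa} give
\begin{equation}\label{var}
\E|r_t-\Gamma y_t^+|\to0,\qquad\E|v_t-\kappa y_t^+|\to0.
\end{equation}
By~\eqref{reduced}, every subsequential limit in law of $(y_t)_{t\in\mathbb Z}$
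is a bounded stationary orbit of $f$. It remains to find its marginal.

\subsection{The limiting map}

In this subsection and the next, we are in case (b) or (c). The facts about $f$
are essentially known~\cite{Ito,Maistrenko}, and we derive the forms that we
need.

\subsubsection{Silent runs}

The interval $\mathcal I=[1-b,1]$ is mapped into itself, and it contains every
bounded two-sided orbit. Indeed $f\leq1$, and $z_t<1-b$ would force
$z_{t-1}=(z_t-1)/\mu<z_t-1$. For $z\geq b_j/b$, induction gives
\begin{equation}\label{return}
f^{j+1}(z)=\mu^j(b_{j+1}-bz).
\end{equation}
Put $c=b_m/b<1$. By monotonicity of the left branch, $m$ consecutive nonpositive
points in $\mathcal I$ are followed by a point not smaller than
\begin{equation}\label{after}
f^{m+1}(1)=\mu^m(b_{m+1}-b)=1-b\mu^m(1-c)>0.
\end{equation}
So nonpositive runs have length at most $m$. Also, $0<z<1/(1+b)$ implies
$f(z)>1/(1+b)$. Hence any $m+2$ consecutive points of an orbit in $\mathcal I$
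include one that is at least $1/(1+b)$.

In case (b), the value~\eqref{after} exceeds $c$, and a point above $c$ is
followed by $m$ negative points. The map $f^{m+1}$ contracts $[c,1]$ into itself,
and its fixed point gives the stated cycle. That cycle avoids $0$. For
$0\leq j<m$, equation~\eqref{return} maps $[b_j/b,b_{j+1}/b)$ affinely onto
$(0,1]$. The points of $(0,1]$ that avoid $[c,1]$ during their first $k$ visits
to $(0,1]$ thus have total length $c^k$. So Lebesgue almost every point of
$\mathcal I$ is attracted to the cycle.

In case (c), $|(f^k)'|\geq C^{-1}(b\mu^m)^{k/(m+1)}$ on $\mathcal I$, so an iterate
of $f$ is expanding. By the Lasota--Yorke theorem~\cite{LaY}, absolutely
continuous invariant probabilities exist and have densities of bounded
variation. Uniqueness follows as in Ref.~\cite{LiY}. Such a density is positive
on some interval, and hence almost everywhere on its images. These images grow
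until one has $0$ in its interior. So no two such measures are mutually singular.
If two were distinct, the positive and negative parts of their difference would
give a singular pair. The measure $\nu$ is therefore unique, and so ergodic.

\subsubsection{Entropy and absolute continuity}

For an invariant probability $\pi$ on $\mathcal I$ with $\pi\{0\}=0$, let
$\HH(\pi)$ be the entropy rate of the symbols $\omega_t=\one\{z_t>0\}$ along a
stationary orbit. Let $\lambda(\pi)=\int\log|f'|d\pi$. The next lemma is the
piecewise linear case of Ruelle's inequality and of Ledrappier's
theorem~\cite{Ledrappier}.

\begin{lemma}\label{led}
If $\pi$ is ergodic and $\pi\{0\}=0$, then $\HH(\pi)\leq\lambda(\pi)^+$. If
moreover $\HH(\pi)=\lambda(\pi)>0$, then $\pi$ is absolutely continuous.
\end{lemma}

\begin{proof}
Assume $\HH(\pi)>0$, and put $A_0=[1-b,0]$ and $A_1=[0,1]$. Let $Z_t$ be the set
of positions at time $t$ of orbits that lie in $A_{\omega_j}$ at every time
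$j<t$. It is a closed interval containing $z_t$, it depends only on past
symbols, and $Z_{t+1}=f(Z_t\cap A_{\omega_t})$. The event $|Z_t|=0$ implies
$|Z_{t+1}|=0$, so its probability is zero or one. If it were one, the past would
determine $\omega_t$ and the entropy would vanish. So $|Z_t|>0$ almost surely.

The probability vector $P_t(j)=|Z_t\cap A_j|/|Z_t|$ satisfies
\[
0\leq-\log P_t(\omega_t)=\log|f'(z_t)|+\log|Z_t|-\log|Z_{t+1}|.
\]
Averaging over time gives $\E[-\log P_0(\omega_0)]=\lambda(\pi)$, since
$t^{-1}\log|Z_t|\to0$ in probability. By Gibbs' inequality,
$\HH(\pi)\leq\lambda(\pi)$. Equality holds only if $P_t$ is the conditional law of
$\omega_t$ given the past symbols.

In that case, since the branches are affine, the conditional probability of any
future word is the fraction of $Z_0$ that has this itinerary. As
$\lambda(\pi)>0$, the intervals defined by longer and longer itineraries shrink
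to $z_0$ almost surely. Exhausting an open set $O$ by such intervals, we see
that its conditional probability is at most $|O|/|Z_0|$. So $\pi$ is absolutely
continuous.
\end{proof}

\subsection{The entropy of the finite network}

Pass to a subsequence along which $(y_t)$ converges in law, with limiting
marginal $\pi$. An atom of an invariant probability is periodic, so
$\pi\{0\}=0$. For the network, put $\omega_t=\one\{y_t>0\}$ and
$Q_t=\lfloor y_t/\sigma\rfloor$. Let $\HH_N$ be the entropy rate of
$\omega=(\omega_t)_{t\in\mathbb Z}$, and let $H$ denote Shannon entropy. We set
$f'(0)=\mu$.

\subsubsection{The symbols determine the potential up to the noise}

\begin{lemma}\label{decode}
$H(Q_0\mid\omega)\leq C$.
\end{lemma}

\begin{proof}
Put $u_t=y_{t+1}-f(y_t)$. For fixed $\delta>0$, Lemma~\ref{closed} gives
$\PP(|u_t|>\delta)=O(\sigma)$.

On a bounded two-sided orbit, $m$ nonpositive points are followed by a strictly
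positive one. In case (b), that point is followed by $m$ strictly negative ones.
By compactness of $[-K,K]^{\mathbb Z}$, the same implications hold for any
sequence with $|u_j|\leq\delta$ on a sufficiently long surrounding window, if
$\delta$ is small enough. So, at a given position and up to probability
$O(\sigma)$, the word $0^m$ is followed by $1$ in case (c), and by $10^m$ in case
(b). In case (b), stationarity shows that it is then also preceded by $0^m1$, up
to probability $O(\sigma)$.

Fix a large integer $L$, and let $\Pi_t=\prod_{j=t}^{t+L-1}|f'(y_j)|$, which is a
function of $\omega$. Outside an event of probability $O(\sigma)$,
\begin{equation}\label{dich}
\text{either}\quad\Pi_0,\Pi_L\geq2\qquad\text{or}\quad\Pi_0,\Pi_L\leq\tfrac12.
\end{equation}
In case (c) the first alternative holds, since $b\mu^m>1$. In case (b), the word
$\omega_0\dots\omega_{2L-1}$ either contains no $0^m$ or is part of the periodic
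repetition of $0^m1$. These give the two alternatives, since
$b\mu^{m-1}>1>b\mu^m$.

Let $y'$ be a copy of the whole sequence $y$, conditionally independent of it
given $\omega$. The pair is stationary. Put $\Delta_t=|y_t-y_t'|$ and
$\bar\Delta=\E\Delta_t$. By Lemma~\ref{closed},
$\E|u_t-u_t'|\leq\ell\bar\Delta+C\sigma$. The two sequences use the same branches
of $f$, so
\[
\E|\Delta_L-\Pi_0\Delta_0|\leq C(\ell\bar\Delta+\sigma).
\]
Let $\Delta_+=\E[\Delta_0;\Pi_0\geq2]$ and $\Delta_-=\E[\Delta_0;\Pi_0\leq1/2]$. On
the first alternative of~\eqref{dich}, use the last estimate to bound $\Delta_0$
by $\Delta_L/2$. On the second, use it to bound $\Delta_L$ by $\Delta_0/2$. By
stationarity and the bound $\Delta_t\leq2K$,
\[
\Delta_\pm\leq\tfrac12\Delta_\pm+C(\ell\bar\Delta+\sigma),\qquad
\bar\Delta\leq\Delta_++\Delta_-+C\sigma.
\]
Since $\ell\to0$, we get $\bar\Delta\leq C\sigma$. The integer variable
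$Q_0-Q_0'$ thus has bounded first moment, and hence bounded entropy. Finally,
$H(Q_0\mid\omega)=H(Q_0\mid\omega,Q_0')\leq H(Q_0-Q_0')$.
\end{proof}

\subsubsection{Amplification of the firing noise}

\begin{lemma}\label{amplify}
There is a constant $C$, independent of $L$, such that for every $L\geq m+2$,
\[
\liminf_NH(Q_L\mid\F_0)\geq\int\log^+|(f^L)'|\,d\pi-C.
\]
\end{lemma}

\begin{proof}
Define an $\F_0$-measurable forecast $\bar y$. For $t\leq0$, let $\bar y_t=y_t$.
For $t\geq0$, let $\bar y_{t+1}$ be $f(\bar y_t)-G_t(\bar y)$ clipped to $[-K,K]$.
Write $o_P(1)$ for terms that tend to zero in probability. For $0\leq t\leq L$,
both $y_t$ and $\bar y_t$ equal $f^t(y_0)+o_P(1)$. The measure $\pi$ lives on
$\mathcal I$ and does not charge $0$. So, with probability tending to one, the two
sequences use the same branches and the forecast is not clipped. By
Lemma~\ref{closed} and induction,
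\[
\frac{y_L-\bar y_L}\sigma=\sum_{t=0}^{L-1}\beta_t\frac{\xi_t}\sigma+o_P(1),
\qquad\beta_t=\prod_{t<j<L}f'(\bar y_j).
\]
Given $\F_t$, the variable
$\xi_t/\sigma=\sum_i\sigma w_i(X_i[t]-\Phi(V_i[t]))$ is a sum of independent
centered terms bounded by $w_*\sigma$. Its conditional characteristic function
at $a$ differs from $e^{-a^2v_t/2}$ by at most $C|a|^3\sigma v_t$.
By~\eqref{var}, we may replace $v_t$ by the $\F_0$-measurable quantity
$\kappa\bar y_t^+$. Conditioning successively on $\F_{L-1},\dots,\F_0$ gives, for
each $a$,
\[
\E\Bigl|\E\bigl[e^{ia(y_L-\bar y_L)/\sigma}\mid\F_0\bigr]
-e^{-a^2\Sigma^2/2}\Bigr|\to0,\qquad
\Sigma^2=\kappa\sum_{t<L}\beta_t^2\bar y_t^+.
\]
Esseen's inequality~\cite{Esseen} bounds the probability of any unit interval by
an absolute constant times $\int_{-1}^1|\varphi(a)|da$, where $\varphi$ is the
characteristic function. So the largest atom of $Q_L$ given $\F_0$ is at most
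$\min(1,C/\Sigma)+o_P(1)$.

The bounded variable $\Sigma$ converges in law to the same expression evaluated
on the orbit of a point $z$ with law $\pi$. On that orbit, $f^t(z)\geq1/(1+b)$
for some $t\leq m+1$. Hence, in the limit,
\[
\Sigma\geq\sqrt{\kappa/(1+b)}\;b^{-(m+2)}\,|(f^L)'(z)|.
\]
Entropy is at least minus the logarithm of the largest atom, so Fatou's lemma
finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\subsubsection{The limiting measure}

In case (a), $f$ is a contraction, and its only bounded two-sided orbit is the
fixed point. In cases (b) and (c), keep the subsequence chosen above. For all
$j,k,L\geq1$, the chain rule and stationarity give
\[
kH(Q_L\mid\F_0)\leq H(Q_L,Q_{2L},\dots,Q_{kL})
\leq H(\omega_{-j},\dots,\omega_{kL+j})+kH(Q_0\mid\omega_{-j},\dots,\omega_j).
\]
Divide by $k$, let $k\to\infty$, and then let $j\to\infty$. This yields
$H(Q_L\mid\F_0)\leq L\HH_N+H(Q_0\mid\omega)$. Apply Lemmas~\ref{decode}
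and~\ref{amplify}, divide by $L$, and let $L\to\infty$. If $\pi_z$ denotes the
ergodic component of $z$, we obtain the first inequality in
\begin{equation}\label{chain}
\int\lambda(\pi_z)^+d\pi\leq\liminf_N\HH_N\leq\limsup_N\HH_N
\leq\HH(\pi)=\int\HH(\pi_z)\,d\pi.
\end{equation}
The last inequality holds because an entropy rate is the infimum of the
normalized block entropies. These converge, since $\pi\{0\}=0$. By
Lemma~\ref{led}, there is equality throughout~\eqref{chain}. Thus
$\HH(\pi_z)=\lambda(\pi_z)^+$ almost surely, and almost every component with a
positive exponent is absolutely continuous.

In case (c), each component gives mass at least $1/(m+1)$ to $z>0$. Its exponent
therefore obeys the lower bound in~\eqref{lyap}. Uniqueness gives $\pi=\nu$.

In case (b), a component that charges $[c,1]$ is the cycle. Any other component
has no run of $m$ nonpositive points, so its exponent is at least
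$m^{-1}\log(b\mu^{m-1})>0$. It cannot be absolutely continuous, because Lebesgue
almost every point is attracted to the cycle. Such components have total weight
zero, and again $\pi=\nu$.

The limit does not depend on the subsequence, and~\eqref{var} gives part 1.

\subsubsection{Silent steps and single neurons}

Equation~\eqref{chain} now gives $\HH_N\to\lambda(\nu)^+$ in cases (b) and (c). In
case (a), $\HH_N\to0$ because $\PP(\omega_t=1)\to1$. By~\eqref{var} and
$\nu\{0\}=0$, we have $\PP(y_t>0,\rho_t=0)\to0$. Now suppose that $y_t\leq0$ and
that the event $B$ of Lemma~\ref{closed} does not occur. Then neurons of age at
most $n$ cannot fire, and the others fire with probability at most $CN^{-2}$. So
$\PP(y_t\leq0,\rho_t>0)\to0$. The entropy rates of two jointly stationary binary
sequences differ by at most the binary entropy of their mismatch probability.
This proves part 2.

For a randomly chosen neuron, equation~\eqref{rates} says that
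$\E|\Phi(V_i[t])-\Gamma hy_t^+|=o(h)$. Cut the times $0\leq t<s/h$ into blocks of
fixed length, let $N\to\infty$, and then let the length grow. The ergodic theorem
for $\nu$ gives
\[
\sum_{0\leq t<s/h}\Phi(V_i[t])\to\chi s\qquad\text{in }L^1.
\]
For two chosen neurons,
$\Phi(V_i)\Phi(V_j)\leq|\Phi(V_i)-\Gamma hy_t^+|+Ch\Phi(V_j)$. So the expected
number of their simultaneous spikes before time $s/h$ tends to zero, and these
spikes may be discarded. Counting processes without common jumps, whose
compensators converge in probability to $\chi s$ for every $s$, converge to
independent Poisson processes of rate $\chi$ (Ref.~\cite{JS}, Chap.~VIII). This
proves part 3.\qed

\subsection{Proof of Theorem~\ref{infinite}}

\subsubsection{Chaotic orbits that avoid the corner}

Since $\HH(\nu)>0$, the map $f$ has positive topological entropy. By
Misiurewicz's theorem~\cite{Mis}, there are $k$ and two disjoint closed
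intervals in $\mathcal I$, each of which covers both under $f^k$. The full shift
on two symbols contains $k+1$ disjoint subshifts of positive entropy. For the
$j$th, take the sequences whose successive ones are separated by $2j$ or $2j+1$
zeros. The points with these itineraries form $k+1$ disjoint compact
$f^k$-invariant sets. One of these sets contains none of
$f(0),\dots,f^k(0)$, so the union of its $f$-images avoids $0$.

Intersecting the forward images of that union gives a compact set
$\Lambda=f(\Lambda)$ with entropy $c_0>0$. On $\Lambda$ we have $|z|\geq2\delta$
for some $0<\delta<1$. By expansion, the sign sequence determines the point. So
the orbits in $\Lambda$ show at least $e^{c_0T}$ sign patterns of length $T$.

\subsubsection{Lifting them to the age equations}

Fix a two-sided orbit $(z_t)$ in $\Lambda$, and consider the ball of sequences
with $\sup_t|y_t-z_t|\leq\delta$. Define $d_{k,t}$, $\phi_{k,t}$, $\hat a_{k,t}$ and
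$G_{k,t}$ by the earlier formulas, with $x_t=hy_t$ and $s_t=y_{t+1}-\mu y_t-1$.
Put $G^\infty_t=\sum_{k\geq1}G_{k,t}$. If $z_t<0$, then $G_t^\infty=0$ on the ball.
If $z_t>0$ and $k>C\log(1/h)$, then $d_{k,t}\leq h\delta/2$. In that case
$\phi_{\infty,t}-\phi_{k,t}=\Gamma d_{k,t}$, whose Lipschitz constant is
$\Gamma h\mu^{k-1}$. By~\eqref{lip}, both $|G_t^\infty|$ and $\Lip G_t^\infty$ are
at most $Ch\log(1/h)$ on the ball. The map
\[
y\longmapsto\Bigl(z_t+\sum_{j\geq0}
\frac{G^\infty_{t+j}(y)}{f'(z_t)\cdots f'(z_{t+j})}\Bigr)_{t\in\mathbb Z}
\]
is therefore a contraction of the ball into itself for $h<h_0$, with $h_0$
independent of the orbit. Its fixed point solves
$y_{t+1}=f(y_t)-G_t^\infty(y)$.

Recall that $W<0$ in case (c). Set $\rho_t=hs_t/W$, $\eta_k[t]=h\hat a_{k,t}/W$
and $U_k[t]=\theta+hy_t-d_{k,t}$. The recursions for $\eta_k$ and $U_k$
in~\eqref{age} hold by construction, and the equation for $y$ becomes
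\begin{equation}\label{last}
\rho_t=\phi_{\infty,t}-\sum_k\eta_k[t](\phi_{\infty,t}-\phi_{k,t}).
\end{equation}
Thus $\rho_t=0$ if $z_t<0$. If $z_t>0$, then
$\rho_t\geq h(\Gamma\delta-|G_t^\infty/W|)>0$, after decreasing $h_0$. In
particular, all $\eta_k[t]$ are nonnegative.

A group older than $C\log(1/h)$ loses a fraction at least $\Gamma h\delta/2$ of
its members every $m+1$ steps. So the total mass $n_t=\sum_k\eta_k[t]$ is bounded
in $t$. Equation~\eqref{last} gives $1-n_{t+1}=(1-\phi_{\infty,t})(1-n_t)$.
Iterating from the remote past yields $n_t=1$. Then~\eqref{last} reduces to
$\rho_t=\sum_k\eta_k[t]\phi_{k,t}$. We have obtained a solution of~\eqref{age} that
is active exactly when $z_t>0$.\qed

\end{document}
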